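\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{tm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{la}{Lemma}
\theoremstyle{definition}
\newtheorem{inneras}{Assumption}
\newenvironment{as}[1]{\renewcommand\theinneras{#1}\inneras}{\endinneras}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{A Short Proof of Asymptotic Normality for Thresholding Statistics
of High Dimensional Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the null central limit theorem of Chen, Guo and Qiu
for the two-sample covariance thresholding statistic at level $4s\log p$. The
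setting is theirs: nondegenerate sub-Gaussian coordinates, geometric
$\beta$-mixing, and a dimension $p$ that grows polynomially or exponentially in
a power of the sample size. One Taylor expansion in Stein's equation and a
second moment bound for row sums replace the matrix blocking, the martingale
central limit theorem and the fourth moment calculations. When
$n\asymp p^{\xi}$, the range of $s\in(0,1)$ widens from $s>1/2-\xi/4$ to
$s>1/2-\xi/2$. We standardize by the moments of the statistic with its summands
capped at $\log^2p$. The uncapped moments can be used if and only if the
uncapped variance has the same leading term. This is verified for bounded
densities and for integer data. An example shows that the original statement
needs such a proviso.
\end{abstract}

\section{Introduction}

Whether two populations share a covariance matrix is a basic question in
multivariate analysis. In high dimensions, \cite{LC12} tested it by estimating
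the squared Frobenius distance between the matrices, which suits dense
differences. \cite{CLX13} used the largest standardized difference between
sample covariances, which suits a few strong ones. For signals that are both
rare and weak, thresholding is known to be effective in testing means
\citep{DJ04,ZCX13}.

\citet*{CGQ19}, referred to as CGQ below, brought thresholding to the covariance
problem; see also \cite{CGQ23}. All numbering here refers to the 2019 paper.
Their procedure rests on their Theorem 1, the asymptotic normality of the
thresholding statistic under the null hypothesis. The obstacle is that sample
covariances in the same row are dependent however far apart they lie. CGQ cut
the matrix into large blocks and narrow strips, couple the blocks to a
$U$-statistic of independent vectors, and apply the martingale central limit
theorem. This involves the convergence of a conditional variance, an expansion
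of fourth moments, and supplementary lemmas on covariances of thresholded
entries. We know of no other approach to their theorem in the literature.

General limit theorems for $U$-statistics do not remove this work. Those of
\cite{Hall84} and \cite{dJ87} concern independent arguments and have fourth
order conditions. The closest result for $\beta$-mixing arguments is due to
\cite{Liu26}, who also uses Stein's method. Its bound for degenerate kernels
involves fourth moments and Hall's contraction kernel. The criterion of
\cite{MM19} needs a variance of larger order than $p^2$, while the variance here
is of smaller order.

This paper gives a direct proof. Each summand is rarely nonzero, and it stays
rare when one of its two data columns is held fixed. For this reason, the only
long sums that have to be estimated in Stein's method are single rows, and a
crude bound on their second moments is enough. The argument gives the variance
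along with the limit law, and it allows lower thresholds when $p$ grows
polynomially. No result of CGQ is used. Beyond textbook facts such as
Bernstein's inequality, we cite only Stein's lemma and Cram\'er's theorem for a
scalar sum of independent variables.

Several ingredients are borrowed. Conditioning on one column and applying
Cram\'er's theorem is an idea of CGQ. Splitting a sum according to its
dependence on one summand goes back to \cite{Stein72} and \cite{BKR89}.
Lemma~\ref{la:mix} is a decoupling inequality of the type given by \cite{Y76},
and estimates like Lemma~\ref{la:conc} appear in \cite{CLX13}.

Our statement differs from the printed one in one respect. CGQ standardize by
the exact mean and variance. Their assumptions allow these to be dominated by an
event of negligible probability on which a random denominator almost vanishes,
and then the printed statement is false. We use capped moments, for which no
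further condition is needed, and we recover the printed statement whenever the
exact variance has the leading term that CGQ assign to it. That requirement is
also necessary.

Section 2 fixes the notation, Section 3 states the results, and Section 4
discusses their scope. All proofs are in the Appendix.

\section{Preliminary}

Let $\bX_1,\dots,\bX_{n_1}$ and $\bY_1,\dots,\bY_{n_2}$ be independent samples,
each consisting of i.i.d.\ vectors in $\mathbb{R}^p$, with means $(\mu_{1i})$
and $(\mu_{2i})$ and covariance matrices $\bSigma_1$ and $\bSigma_2$. The
distributions may change with $p$. We work throughout under
\[
H_0:\ \bSigma_1=\bSigma_2=(\sigma_{ij}).
\]
Put $n=n_1n_2/(n_1+n_2)$ and $q=p(p+1)/2$. For the first sample, define
$\theta_{ij1}=\Var\{(X_{1i}-\mu_{1i})(X_{1j}-\mu_{1j})\}$ and
\[
\hat\sigma_{ij1}=\frac1{n_1}\sum_{k=1}^{n_1}(X_{ki}-\bar X_i)(X_{kj}-\bar X_j),
\qquad
\hat\theta_{ij1}=\frac1{n_1}\sum_{k=1}^{n_1}
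\{(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij1}\}^2,
\]
where bars denote sample means. Define $\theta_{ij2}$, $\hat\sigma_{ij2}$ and
$\hat\theta_{ij2}$ in the same way from the second sample, and let
\[
M_{ij}=\frac{(\hat\sigma_{ij1}-\hat\sigma_{ij2})^2}
{\hat\theta_{ij1}/n_1+\hat\theta_{ij2}/n_2},
\]
with $M_{ij}=0$ if the denominator vanishes. Then $M_{ij}=M_{ji}$ depends only
on the data columns $Z_i$ and $Z_j$, where
$Z_i=(X_{1i},\dots,X_{n_1i},Y_{1i},\dots,Y_{n_2i})$.

The letters $c$ and $C$ denote positive constants, and $x\asymp y$ means
$cy\le x\le Cy$. We write $G$ for a standard normal variable, and $\phi$ and
$\bar\Phi$ for its density and upper tail. The sample sizes are taken to satisfy
\begin{equation}\label{size}
n_1+n_2\le p^{C}.
\end{equation}
This is part of the setting of CGQ, who pose the problem for $p\gg n_1,n_2$ and
whose proof bounds all observations by $C\sqrt{\log p}$. It also follows from
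either growth assumption below if $n_1\asymp n_2$.

\section{Thresholding statistics and their null distribution}

For a fixed $s\in(0,1)$ and $\lambda=4s\log p$, the thresholding statistic is
\[
T_n(s)=\sum_{1\le i\le j\le p}M_{ij}\,\I(M_{ij}>\lambda).
\]
The following assumptions are those of CGQ, with the same labels. Their
constants do not depend on $p$, and limits are taken as $n,p\to\infty$.

\begin{as}{1A}
$\log p\asymp n^{\varpi}$ for some $\varpi\in(0,1/5)$.
\end{as}
\begin{as}{1B}
$n\asymp p^{\xi}$ for some $\xi\in(0,2)$.
\end{as}
\begin{as}{2}
For some $\tau>0$, we have $\tau<\sigma_{ii}<\tau^{-1}$ and
$\theta_{ija}>\tau\sigma_{ii}\sigma_{jj}$ for all $i,j$ and $a=1,2$.
\end{as}
\begin{as}{3}
For some $\eta>0$, both $E\exp\{\eta(X_{1i}-\mu_{1i})^2\}$ and
$E\exp\{\eta(Y_{1i}-\mu_{2i})^2\}$ are at most $C$ for all $i$.
\end{as}
\begin{as}{4}
For some $\rho_0\in(0,1)$, the following correlations are less than $1-\rho_0$
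in absolute value in each population: those between distinct coordinates, and
those between the products of centered coordinates indexed by distinct unordered
pairs $\{i,j\}$ and $\{l,m\}$.
\end{as}
\begin{as}{5}
For some $\gamma\in(0,1)$ and some ordering of the coordinates, the
$\beta$-mixing coefficients of $(X_{1j})_{j\le p}$ and $(Y_{1j})_{j\le p}$ at
lag $k$ are at most $C\gamma^k$.
\end{as}

Assumption 5 says that, for every $m$, the joint law of the coordinates up to
$m$ and the coordinates from $m+k$ on is within $C\gamma^k$, in total variation,
of the product of its two marginals; see \cite{Bradley05}. The ordering need not
be known, since $T_n(s)$ does not depend on it. We consider the regimes
\begin{equation}\label{range}
\text{Assumption 1A with } s>1/2,
\qquad\text{or}\qquad
\text{Assumption 1B with } s>1/2-\xi/2 .
\end{equation}
These contain the regimes of CGQ, who require $s>1/2-\xi/4$ in the second case.

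Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $T_n(s)$, when they are
finite. Let $\mu_{n\circ}$ and $\sigma_{n\circ}^2$ be those of the capped
statistic
\[
T_n^\circ(s)=\sum_{1\le i\le j\le p}h(M_{ij}),
\qquad h(x)=\min(x,\log^2p)\,\I(x>\lambda).
\]
The first result says that the cap is inactive with high probability and that
the capped variance has the leading term given by CGQ,
\[
\tilde\sigma_n^2=qE\{G^4\I(G^2>\lambda)\}
=q\{2(\lambda^{3/2}+3\lambda^{1/2})\phi(\lambda^{1/2})+6\bar\Phi(\lambda^{1/2})\}.
\]

\begin{pn}\label{pn1}
Under $H_0$, Assumptions 2--5, \eqref{size} and \eqref{range}, we have
$P\{T_n(s)\ne T_n^\circ(s)\}\to0$ and $\sigma_{n\circ}/\tilde\sigma_n\to1$.
\end{pn}

\begin{tm}\label{tm1}
Under $H_0$, Assumptions 2--5, \eqref{size} and \eqref{range},
\begin{equation}\label{clt}
\sigma_{n\circ}^{-1}\{T_n(s)-\mu_{n\circ}\}\stackrel{d}{\to}N(0,1).
\end{equation}
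Moreover, the version with uncapped moments,
\begin{equation}\label{clt2}
\sigma_n^{-1}\{T_n(s)-\mu_n\}\stackrel{d}{\to}N(0,1),
\end{equation}
holds if and only if $\sigma_n/\tilde\sigma_n\to1$.
\end{tm}

The statistic in \eqref{clt} is the original one; the cap enters only the
constants. The next proposition shows that the distinction between \eqref{clt}
and \eqref{clt2} disappears for common types of data, but not in general.

\begin{pn}\label{pn2}
{\rm(i)} Under the conditions of Theorem~\ref{tm1}, \eqref{clt2} holds if
\begin{equation}\label{mom}
\max_{i,j}E(M_{ij}^3)\le p^{C}.
\end{equation}
Condition \eqref{mom} is satisfied if the data are integer-valued. It is also
satisfied if the one- and two-dimensional marginals of $\bX_1$ have uniformly
bounded densities, and in particular for Gaussian data.

{\rm(ii)} In each regime of \eqref{range}, there are distributions that satisfy
the conditions of Theorem~\ref{tm1} for which \eqref{clt2} fails.
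\end{pn}

\section{Discussion}

Put $\nu=p^{-2s}$ and ignore logarithmic factors. A summand is nonzero with
probability about $\nu$, a row has variance at most $p\nu$, and the whole
statistic has variance $p^2\nu$. The rows contribute
$p^2\cdot\nu\cdot p\nu/(p^2\nu)^{3/2}=\nu^{1/2}$ to the remainder in Stein's
expansion, and this vanishes because exceedances are rare. The main term has the
nonrandom coefficient $\sum\Var\{h(M_{ij})\}$. Thus there is no conditional
variance whose convergence must be proved, and no fourth moment appears.

The wider range in \eqref{range} comes from two distant entries in the same row.
CGQ bound their covariance by $\nu^2n^{-1/2}$. Averaging over both unshared
columns gives $\nu^2n^{-1}$. We do not claim that the new range is optimal.

Our results concern a single threshold under $H_0$. Estimation of the centering
constant, the Gumbel limit of the multi-level statistic and the detection
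boundary are separate questions in CGQ and are not treated here.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

We may assume that the means are zero, that the coordinates are ordered as in
Assumption 5, and that $p$ is large. Put
\[
\ell=\log p,\qquad \nu=p^{-2s},\qquad \delta=(\ell/n)^{1/2},\qquad
\epsilon=\ell^2/\sqrt n,\qquad b=\lceil\ell^2\rceil .
\]
We use \eqref{range} only through its consequences
\begin{equation}\label{growth}
\ell^5=O(n),\qquad p\nu/n=O(p^{-c}).
\end{equation}
In particular $\delta,\epsilon\to0$. Let $K$ be any constant large enough that
$p^{-K}\le p^{-9}/n$, which is possible by \eqref{size}. We write $x\lesssim y$
for $x\le C\ell^Cy$. Constants may depend on $s$, $K$ and the constants in the
assumptions, but not on $p$ or on the coordinate indices. Let
$N_j=\{k:|k-j|\le b\}$. Let $Z_1',\dots,Z_p'$ be copies of $Z_1,\dots,Z_p$ that
are independent of each other and of the data.

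We use two classical results.

\medskip\noindent
{\bf Stein's lemma} \citep[Lemma 2.4]{CGS11}. Let $\mathcal F$ be the class of
differentiable $f$ with $|f(0)|\le2$, $|f'|\le2$ and
$|f'(x)-f'(y)|\le2|x-y|$. The Wasserstein distance between an integrable
variable $U$ and $G$ is at most $\sup_{f\in\mathcal F}|E\{Uf(U)-f'(U)\}|$.

\medskip\noindent
{\bf Cram\'er's theorem} \citep[Theorem 3.1 and Lemma 2.3]{SS91}. Let $S$ have
variance one and be a sum of independent centered variables $\chi_k$ with
$|E\chi_k^r|\le r!\,\alpha^{r-2}E\chi_k^2$ for all $r\ge3$. Then, with absolute
constants, $P(|S|>y)=2\bar\Phi(y)\{1+O(\alpha y^3)\}$ whenever $y\ge1$ and
$\alpha y^3\le c$.

\medskip
Call $S=\sum_kc_kU_k$ \emph{regular} if $\Var(S)=1$, $\max_k|c_k|=O(\delta)$,
and the $U_k$ are independent and centered with $\Var(U_k)\ge c$ and
$Ee^{c|U_k|}\le C$. Cram\'er's theorem applies to such a sum with
$\alpha=O(\delta)$. Since $(\log\bar\Phi)'(y)=O(y)$ for $y\ge1$, it gives
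\begin{equation}\label{cramer}
P(S^2>x')=P(G^2>x)\{1+O(\epsilon)\}
\quad\text{uniformly for $x\asymp\ell$ and $x'=x\{1+O(\delta)\}$.}
\end{equation}
Recall also that $P(G^2>x)\le e^{-x/2}$.

\begin{la}\label{la:mix}
Replacing $Z_j$ by $Z_j'$ changes the joint law of $Z_j$ and
$(Z_k)_{k\notin N_j}$ by $O(p^{-K})$ in total variation.
\end{la}

\begin{proof}
In one observation, consider the coordinates to the left of $N_j$, coordinate
$j$, and the coordinates to the right of $N_j$. Make the right part independent
of the other two, make coordinate $j$ independent of the left part, and then
restore the joint law of the left and right parts. Each step costs at most
$C\gamma^b$. Total variation is subadditive over independent observations, so
the total cost is at most $3C(n_1+n_2)\gamma^b=O(p^{-K})$.
\end{proof}

\begin{la}\label{la:conc}
Fix $i$ and $j$. With probability $1-O(p^{-K})$, all entries of $Z_i$ and $Z_j$
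are $O(\sqrt\ell)$, their sample means are $O(\delta)$, and for $a=1,2$,
\[
\hat\sigma_{iia}=\sigma_{ii}\{1+O(\delta)\},\qquad
\hat\theta_{ija}=\theta_{ija}\{1+O(\delta)\}.
\]
The same holds for the columns $(Z_i,Z_j')$, with $\sigma_{ii}\sigma_{jj}$ in
place of $\theta_{ija}$.
\end{la}

\begin{proof}
By Assumption 3 and \eqref{size}, all entries are at most $C\sqrt\ell$ in
absolute value with the stated probability, if $C$ is large. Consider a monomial
of degree at most four in the two coordinates. Truncating the entries at
$C\sqrt\ell$ makes it $O(\ell^2)$ and leaves its variance bounded. By the
Cauchy--Schwarz inequality, its mean changes by $O(1/n)$ for large $C$. As
$n_1,n_2\ge n$, Bernstein's inequality puts its average in either sample within
$O(\delta+\ell^3/n)=O(\delta)$ of its mean, with probability $1-O(p^{-K})$. The
estimators are fixed polynomials in these averages, and $\sigma_{ii}$ and
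$\theta_{ija}$ are bounded below. The argument applies unchanged to
$(Z_i,Z_j')$.
\end{proof}

\begin{la}\label{la:tail}
For each fixed $t>0$ and distinct unordered pairs $e$ and $e'$, diagonal pairs
included,
\[
P(M_e>4t\ell)=O(p^{-2t}),\qquad
P(M_e>\lambda,\ M_{e'}>\lambda)=O(\nu p^{-s\rho_0}).
\]
\end{la}

\begin{proof}
Take $K\ge2t$. For $e=\{i,j\}$, put
$v_e=\theta_{ij1}/n_1+\theta_{ij2}/n_2\asymp1/n$. The sum
\[
S_e=v_e^{-1/2}\Big\{\frac1{n_1}\sum_k(X_{ki}X_{kj}-\sigma_{ij})
-\frac1{n_2}\sum_k(Y_{ki}Y_{kj}-\sigma_{ij})\Big\}
\]
is regular. On the event of Lemma~\ref{la:conc} we have
$M_e^{1/2}\le(1+C\delta)|S_e|+C\delta\sqrt\ell$, so $M_e>x\asymp\ell$ implies
$S_e^2>x(1-C\delta)$. The first bound follows from \eqref{cramer}.

If $S_e^2$ and $S_{e'}^2$ both exceed $\lambda'=\lambda(1-C\delta)$, then
$(S_e\pm S_{e'})^2>4\lambda'$ for one choice of sign. By Assumption 4, the term
that an observation contributes to $S_e\pm S_{e'}$ has variance between $\rho_0$
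and $2-\rho_0$ times the sum of the variances of its two parts. Hence
$S_e\pm S_{e'}$ has variance in $[2\rho_0,4-2\rho_0]$ and is regular after
standardization. For one sign, its standardized square therefore exceeds
$(1+\rho_0/2)\lambda'$. By \eqref{cramer}, this has probability
$O(p^{-2s-s\rho_0})$.
\end{proof}

Let $m_r=E\{h(G^2)^r\}$ for $r=1,2$. The normal tail gives
$m_r\asymp\ell^{r-1/2}\nu$ and $qm_2/\tilde\sigma_n^2\to1$. Let $M_{ij}'$ be
$M_{ij}$ computed from $(Z_i,Z_j')$.

\begin{la}\label{la:cond}
For $i\ne j$ and $r=1,2$, with probability $1-O(p^{-K})$,
\[
E\{h(M_{ij}')^r\mid Z_i\}=m_r\{1+O(\epsilon)\}.
\]
\end{la}

\begin{proof}
Let $\Omega$ be the event of Lemma~\ref{la:conc} for $(Z_i,Z_j')$, with $2K$ in
place of $K$. By Markov's inequality, $P(\Omega^c\mid Z_i)\le p^{-K}$ with
probability $1-O(p^{-K})$. Fix such a value of $Z_i$. It satisfies those bounds
of Lemma~\ref{la:conc} that involve $Z_i$ alone. The difference of the sample
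covariances is exactly
\[
\frac1{n_1}\sum_k(X_{ki}-\bar X_i)X_{kj}'
-\frac1{n_2}\sum_k(Y_{ki}-\bar Y_i)Y_{kj}' .
\]
Given $Z_i$, this is a sum of independent centered variables, with variance
\[
\sigma_{jj}(\hat\sigma_{ii1}/n_1+\hat\sigma_{ii2}/n_2)
=\sigma_{ii}\sigma_{jj}n^{-1}\{1+O(\delta)\}.
\]
Its standardization $S$ is regular, and $M_{ij}'=S^2\{1+O(\delta)\}$ on
$\Omega$. By \eqref{cramer},
\[
P(M_{ij}'>x\mid Z_i)=P(G^2>x)\{1+O(\epsilon)\}+O(p^{-K})
\]
for $\lambda\le x\le2K\ell$. This remains true for larger $x$, since both
probabilities are then $O(p^{-K})$ by monotonicity. Now integrate, using
\[
h(y)^r=\lambda^r\I(y>\lambda)+\int_\lambda^{\ell^2}rx^{r-1}\I(y>x)\,dx
\]
and $\ell^4p^{-K}=O(\epsilon m_r)$.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{pn1} and Theorem~\ref{tm1}.}
Lemma~\ref{la:tail} with $t=2$ and a union bound give
$P\{T_n(s)\ne T_n^\circ(s)\}\to0$. Put $A_{ij}=h(M_{ij})-Eh(M_{ij})$. Since
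$0\le h\le\ell^2$, the same lemma gives
\begin{equation}\label{rare}
E|A_e|^r\lesssim\nu\quad(r=1,2,3),\qquad
E|A_eA_{e'}|\lesssim\nu p^{-s\rho_0}\quad(e\ne e').
\end{equation}
Write $T_n^\circ(s)-\mu_{n\circ}=W+B$, where $W$ is the sum of the $A_{ij}$ with
$j-i>2b$. The band $B$ has $O(pb)$ terms, so \eqref{rare} yields
\begin{equation}\label{band}
EB^2\lesssim p^2\nu\,(p^{-1}+p^{-s\rho_0}).
\end{equation}

\smallskip\noindent\emph{Step 1: averaging over a column.}
Let $|i-j|>b$. Lemmas~\ref{la:mix} and~\ref{la:cond} give
$Eh(M_{ij})^r=m_r\{1+O(\epsilon)\}$. Hence
\begin{equation}\label{omega}
\omega^2:=\sum_{j-i>2b}EA_{ij}^2=\tilde\sigma_n^2\{1+o(1)\},
\qquad p^2\nu\le\omega^2\lesssim p^2\nu .
\end{equation}
Also, $a_{ij}=E\{h(M_{ij}')\mid Z_i\}-Eh(M_{ij})$ satisfies
$|a_{ij}|\lesssim\nu/\sqrt n$ outside an event of probability $O(p^{-K})$.

Let $U$ be a function of the columns outside $N_j$, with $|U|\lesssim p^2$.
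Replace $Z_j$ by $Z_j'$ using Lemma~\ref{la:mix}, and integrate out $Z_j'$ using
Lemma~\ref{la:cond}. This gives
\begin{equation}\label{one}
|E(A_{ij}U)|\lesssim\frac{\nu}{\sqrt n}E|U|+p^{-7},\qquad
E|A_{ij}U|\lesssim\nu E|U|+p^{-7}.
\end{equation}
If $U$ depends only on the columns outside $N_i\cup N_j$, we can replace $Z_j$
and then $Z_i$, and so
\begin{equation}\label{two}
|\Cov(A_{ij}^r,U)|\lesssim p^{-7}\qquad(r=1,2).
\end{equation}

\smallskip\noindent\emph{Step 2: row sums.}
For any index $u$ and any set $J$ disjoint from $N_u$,
\begin{equation}\label{row}
E\Big(\sum_{k\in J}A_{uk}\Big)^2\lesssim p\nu+p^2\nu^2/n\lesssim p\nu .
\end{equation}
Indeed, the $O(pb)$ terms $E(A_{uk}A_{ul})$ with $|k-l|\le b$ are each
$\lesssim\nu$ by \eqref{rare}. In every other term, replace $Z_k$ and then $Z_l$
by their copies. The two factors become independent given $Z_u$, so the term is
$\lesssim E|a_{uk}a_{ul}|+p^{-K}\lesssim\nu^2/n$. The last inequality in
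\eqref{row} follows from \eqref{growth}.

\smallskip\noindent\emph{Step 3: the Taylor expansion.}
Let $f\in\mathcal F$ and $g(x)=\omega f(x/\omega)$. Fix a term $A=A_{ij}$ of $W$
and write
\[
W=A+Q+R_i+R_j+V .
\]
Here the other terms of $W$ are sorted by whether their index pair meets both
$N_i$ and $N_j$ (the sum $Q$), only $N_i$ (the sum $R_i$), only $N_j$ (the sum
$R_j$), or neither (the sum $V$). The sets $N_i$ and $N_j$ are disjoint, so $Q$
has $O(b^2)$ terms. Each of $R_i$ and $R_j$ is made up of at most $2b+1$ row
sums. By \eqref{row} and \eqref{rare},
\[
ER_i^2+ER_j^2\lesssim p\nu,\qquad E|W-V|\lesssim(p\nu)^{1/2}.
\]
Since $|g'|\le2$ and $g'$ is $(2/\omega)$-Lipschitz,
\[
g(W)=g(V)+(A+R_i+R_j)g'(V)+O\{|Q|+(A^2+R_i^2+R_j^2)/\omega\}.
\]
Multiply by $A$ and take expectations. Note that $V$ involves no column in
$N_i\cup N_j$, that $R_i$ involves no column in $N_j$, and that $|g(V)|$ and
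$R_i^2$ are $\lesssim p^2$. Using $EA=0$ and $\omega\ge p^{1-s}$, we obtain
\begin{align*}
|E\{Ag(V)\}|&\lesssim p^{-7}
&&\text{by \eqref{two}},\\
|E\{A^2g'(V)\}-E(A^2)Eg'(W)|&\lesssim p^{-7}+\nu E|W-V|/\omega\lesssim\nu p^{-1/2}
&&\text{by \eqref{two}},\\
|E\{AR_ig'(V)\}|&\lesssim\nu(p\nu/n)^{1/2}+p^{-7}
&&\text{by \eqref{one}},\\
E(|A|R_i^2)/\omega&\lesssim\nu\cdot p\nu/\omega\le\nu p^{-s}
&&\text{by \eqref{one}},\\
E|AQ|+E|A|^3/\omega&\lesssim\nu p^{-s\rho_0}+\nu p^{s-1}
&&\text{by \eqref{rare}}.
\end{align*}
The terms with $R_j$ are bounded in the same way, with $i$ and $j$ exchanged. By
\eqref{growth} and $0<s<1$, each right side is $O(\nu p^{-c})$. Thus
\[
E\{A_{ij}g(W)\}=E(A_{ij}^2)Eg'(W)+O(\nu p^{-c}).
\]
Sum over $j-i>2b$ and divide by $\omega^2\ge p^2\nu$. With $\bar W=W/\omega$,
\[
\sup_{f\in\mathcal F}|E\{\bar Wf(\bar W)-f'(\bar W)\}|=O(p^{-c}).
\]
Stein's lemma gives $\bar W\stackrel{d}{\to}N(0,1)$, and the choice $f(x)=x$
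gives $E\bar W^2\to1$. By \eqref{band} and \eqref{omega}, $B/\omega\to0$ in
$L^2$ and $\omega/\tilde\sigma_n\to1$. This proves Proposition~\ref{pn1} and
\eqref{clt}.

Finally, let $\Gamma$ be the left side of \eqref{clt}. If
$\sigma_n/\tilde\sigma_n\to1$, then $\Var(\Gamma)\to1$. Tightness and
Chebyshev's inequality show that $E\Gamma$ is bounded, so $\Gamma$ is bounded in
$L^2$. By uniform integrability $E\Gamma\to0$, and \eqref{clt2} follows.
Conversely, \eqref{clt} and \eqref{clt2} together force
$\sigma_n/\sigma_{n\circ}\to1$, by convergence of types.
\hfill$\square$

\bigskip
\noindent{\bf Proof of Proposition~\ref{pn2}.}
(i) Under \eqref{mom}, H\"older's inequality and Lemma~\ref{la:tail} with $t$
large give
\[
\|T_n(s)-T_n^\circ(s)\|_2\le\sum_{i\le j}\|M_{ij}\|_3\,P(M_{ij}>\ell^2)^{1/6}\to0 .
\]
Hence $\sigma_n/\tilde\sigma_n\to1$, and \eqref{clt2} holds.

The numerator of $M_{ij}$ has bounded moments of every order. To verify
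\eqref{mom}, it is therefore enough to bound by $p^C$ the sixth moment of the
reciprocal of the denominator, on the event that the denominator is nonzero. For
integer data this is immediate, since $n_a^5\hat\theta_{ija}$ is an integer.

Suppose that the densities are bounded, as they are for Gaussian data by
Assumptions 2 and 4. Let $U_k=(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)$ and $d=60$.
The residuals that enter $U_1,\dots,U_{d+1}$ have a bounded joint density.
Indeed, given the other observations, they are an affine image of the first
$d+1$ observations, with Jacobian $1-(d+1)/n_1$ for each coordinate. Let $0<x<1$
and $t=x^{-1/4}$. These residuals have bounded moments, so they lie in $[-t,t]$
with probability $1-O(x^d)$. If $n_1\hat\theta_{ij1}\le x^2$, then
$|U_k-U_{d+1}|\le2x$ for all $k\le d$. Uniformly in $u$, the sets
\[
\{(y,z)\in[-t,t]^2:|yz-u|\le2x\}\quad\text{and}\quad\{y:|y^2-u|\le2x\}
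\]
have measure $O(t\sqrt x)=O(x^{1/4})$, as one sees by treating $|y|\le\sqrt x$
separately. Hence $P(n_1\hat\theta_{ij1}\le x^2)=O(t^2x^{d/4})=O(x^{14})$. This
gives $E(n_1\hat\theta_{ij1})^{-6}=O(1)$, which suffices by \eqref{size}.

(ii) Take $n_1=n_2$ even. Let all entries of both samples be independent copies
of $\zeta+\varepsilon G$, where $\zeta$ is uniform on $\{-1,0,1\}$ and
independent of $G$. Then $H_0$ and Assumptions 2--5 hold uniformly in
$\varepsilon\in(0,1]$. Fix $n$ and $p$. With positive probability, for every
$k$, the $\zeta$-parts of $X_{k1}$ and $X_{k2}$ equal $(-1)^k$ and that of
$Y_{k1}$ equals $0$. On this event, as $\varepsilon\to0$ along a sequence, the
numerator of $M_{12}$ tends to $1$, while its denominator is almost surely
positive and tends to $0$. By Fatou's lemma, we can choose
$\varepsilon=\varepsilon_p$ so that $ET_n(s)\ge p^3$. But $T_n(s)\le q\ell^2$
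with probability tending to one, by Proposition~\ref{pn1}. So for large $p$,
either $T_n(s)$ has no finite variance or $\sigma_n\ge p^3/2$. Since
$\tilde\sigma_n\lesssim p$, Theorem~\ref{tm1} shows that \eqref{clt2} fails.
\hfill$\square$

\end{document}
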